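# The Cost of Determining the Efficient Set in Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to list the maximal efficient faces of a multiobjective linear program. Let $L$ be the input length, $F$ the number of these faces, and $D$ the dimension of the efficient set. We give an algorithm, valid under any degeneracy, which finds these faces together with the efficient vertices and rays. For fixed $D$, it takes $O(FL^{D+c})$ steps, where $c$ is an absolute constant, and $O(FL^{D/2+c})$ steps if the number of objectives is also fixed. Under the strong exponential time hypothesis, both exponents are optimal up to the additive constant, the second one already for three objectives. When $D$ is unrestricted, it is NP-complete to decide whether a program with three objectives has more than one maximal efficient face, even over a nondegenerate combinatorial cube.

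**Key Words.** Multiobjective linear programming, maximal efficient faces, degeneracy, output-sensitive complexity.

## 1. Introduction

The efficient set of a multiobjective linear program is a union of faces of the constraint polyhedron, and it is completely described by the list of maximal efficient faces. Most methods for computing this list first generate all efficient vertices by pivoting (Refs. 1–5). Armand and Malivert (Ref. 1) treat degenerate vertices by a lexicographic rule and then assemble the faces by a combinatorial search. They close with the question of obtaining faces and vertices at the same time, which is taken up in Ref. 5. Other methods search the faces from the top down (Ref. 6). To our knowledge, none of these methods comes with a running time that is polynomial in the input length and the number of maximal faces.

More is known in objective space (Refs. 7, 8). For a fixed number of objectives, each bounded above, the nondominated extreme points can be listed in output-polynomial time, with a degree that grows with the number of objectives (Ref. 9). Efficient basic solutions cannot be listed in output-polynomial time unless P = NP (Refs. 10, 11). Neither result decides the question for maximal faces, since a single face may contain exponentially many vertices.

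We determine the cost of this problem in terms of the dimension $D$ of the efficient set. For fixed $D$, the time per maximal face is polynomial, whatever the degeneracy and the number of objectives. Up to an additive constant, the degree of the polynomial is $0$ for two objectives, $D/2$ for any fixed number of at least three, and $D$ for an unrestricted number. The last two degrees cannot be lowered if the strong exponential time hypothesis (Ref. 12) holds. Under the same hypothesis, the passage through all efficient vertices cannot be substantially shortened, even with three objectives and a single maximal face.

Several ingredients come from earlier work. Decompositions of the weight set are classical (Refs. 2, 13), and our walk through one resembles the projection method of Ref. 14. Eppstein and Löffler (Ref. 15) used the dimension of the bounded faces of a polyhedron as a parameter. The lower bounds draw on polytopes with large planar shadows (Refs. 16, 17), on folding constructions (Ref. 18), on the encoding of many binary choices in one parameter (Refs. 19, 20), and on the grouping of Boolean variables (Ref. 21).

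In Section 2, we state the main theorem and describe the weight set. Section 3 contains the algorithm. Sections 4 and 5 give the lower bounds for three objectives and for many objectives.

## 2. Efficiency and Weights

We consider the problem

$$\text{(LVMP)}\qquad \max\{CY: Y\in P\},\qquad P=\{Y\in\mathbb R^n: AY\leqq b\},$$

where $C$ is a $k\times n$ matrix, $A$ is an $m\times n$ matrix of rank $n$, and all data are rational. Sign constraints are counted among the $m$ inequalities. We denote by $L$ the length of the binary encoding of $(A,b,C)$, so that $k,m,n\le L$. The notation $L^{O(1)}$ stands for a polynomial whose degree is an absolute constant.

A point $Y\in P$ is efficient if no $Y'\in P$ satisfies $CY'\geqq CY$ and $CY'\ne CY$. The efficient set $P^*$ is assumed to be nonempty, which can be tested by linear programming. Faces are always nonempty, and a face $G$ is represented by the set $I(G)$ of inequalities which are tight on it. A face is efficient if it is contained in $P^*$. We denote by $F$ the number of maximal efficient faces and by $D$ their largest dimension. To *solve* LVMP is to list these $F$ faces.

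Let $e(k,d)$ be the infimum of the numbers $a$ for which some algorithm solves every problem with $k$ objectives and takes $O(FL^a)$ steps on those with $D\le d$. Define $e(\infty,d)$ in the same way, with $k$ part of the input.

We use the strong exponential time hypothesis (SETH) only through the following consequence: there is no $\varepsilon>0$ for which satisfiability of formulas in conjunctive normal form, with $N$ variables and $M$ clauses, can be decided in time $2^{(1-\varepsilon)N}\operatorname{poly}(N,M)$.

**Theorem 2.1.** There is an absolute constant $c$ such that, for every $d\ge4$:

(i) $e(2,d)\le c$;

(ii) $\lfloor d/2\rfloor\le e(k,d)\le\lfloor d/2\rfloor+c$, for every fixed $k\ge3$;

(iii) $d+1\le e(\infty,d)\le d+c$.

The upper bounds are unconditional. The lower bounds assume SETH, and they remain true if the factor $F$ is replaced by an arbitrary function of $F$.

The proof occupies the rest of the paper. We start from the classical characterization of efficiency (see Proposition 2.1 in Ref. 1).

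**Proposition 2.1.** A point of $P$ is efficient if and only if it maximizes $\lambda^TCY$ over $P$ for some $\lambda>0$.

The set of positive weights is open, and it is convenient to replace it by a closed one. Let $\Delta=\{\mu\in\mathbb R^k:\mu\geqq0,\ \sum_i\mu_i=1\}$.

**Proposition 2.2.** One can compute in time $L^{O(1)}$ a $k\times n$ matrix $C'$ with the following properties, where $G(\mu)$ is the set of maximizers of $\mu^TC'Y$ over $P$:

(i) for every $\mu\in\Delta$, the set $G(\mu)$ is empty or is an efficient face;

(ii) every maximal efficient face equals $G(\mu)$ for some $\mu\in\Delta$.

**Proof.** Apply Proposition 2.1 to a relative interior point of a face $G$. By duality, $G$ is efficient if and only if the system

$$C^T\lambda=A_{I(G)}^Tu,\qquad u\geqq0,\qquad \lambda_i\ge1\quad(i=1,\dots,k)\tag{1}$$

has a solution. In that case, it has one with all $\lambda_i\le H$, where $H=2^{L^{O(1)}}$ is an explicit bound independent of $G$ (Chapter 10 in Ref. 22).

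Set $\varepsilon=1/(kH)$, and obtain $C'$ by adding to each row of $C$ the sum of all rows multiplied by $\varepsilon$. Then $\mu^TC'=\lambda^TC$ with $\lambda_i=\mu_i+\varepsilon\sum_l\mu_l$, which gives (i). If all $\lambda_i$ lie in $[1,H]$, the inverse formula

$$\mu_i=\lambda_i-\frac{\varepsilon}{1+k\varepsilon}\sum_l\lambda_l$$

gives $\mu>0$. After scaling, every efficient face is therefore contained in some $G(\mu)$. Together with (i), this proves (ii). □

Let $J(\mu)=\{i:\mu_i>0\}$. For a face $G$ of $P$ and a subset $J$ of $\{1,\dots,k\}$, define

$$S(G,J)=\{\mu\in\Delta: J(\mu)\subset J,\ G\subset G(\mu)\}.$$

The condition $G\subset G(\mu)$ means that $C'^T\mu$ lies in the normal cone $\{A_{I(G)}^Tu:u\geqq0\}$. Thus we can optimize over $S(G,J)$ by linear programming.

The normal cones of $P$ form a fan with convex support. Consequently, the nonempty sets $S(G,J)$ form a polytopal complex $\mathscr W$ whose union is convex. Its vertices will be called *nodes*.

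**Proposition 2.3.** The complex $\mathscr W$ has the following properties:

(i) if $\mu$ is in the relative interior of a cell $S$, then $S=S(G(\mu),J(\mu))$ and

$$|J(\mu)|\le\dim S+\dim G(\mu)+1;$$

(ii) the graph formed by its nodes and edges is connected;

(iii) every maximal efficient face equals $G(\mu)$ for some node $\mu$.

**Proof.** Write $G=G(\mu)$ and $J=J(\mu)$. The cell $S(G,J)$ is the smallest one containing $\mu$, so it equals $S$. The point $\mu$ is relatively interior to the face of $\Delta$ indexed by $J$, and $C'^T\mu$ is relatively interior to the normal cone of $G$. Hence, near $\mu$, the cell coincides with the affine space

$$\Big\{\nu:\ \sum_i\nu_i=1,\quad \nu_i=0\ (i\notin J),\quad \nu^TC'Y\text{ is constant on }G\Big\}.$$

Its dimension is at least $|J|-1-\dim G$, which proves (i).

Assertion (ii) holds for every polytopal complex with a connected union.

Finally, let $G$ be a maximal efficient face. By Proposition 2.2, the cell $S(G,\{1,\dots,k\})$ is nonempty. For any of its vertices $\mu$, the face $G(\mu)$ is efficient and contains $G$, so it equals $G$. □

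## 3. Determination of Efficient Faces, Vertices, and Rays

The algorithm explores the graph of $\mathscr W$ and makes no use of simplex bases. Linear programming provides a weight $\mu\in\Delta$ with $G(\mu)\ne\varnothing$. The lexicographically smallest point $\mu^0$ of $S(G(\mu),J(\mu))$ is a first node. We initialize the set of known nodes to $\mathscr N=\{\mu^0\}$ and the set of stored faces to $\mathscr F=\varnothing$, and call NODE$(\mu^0)$.

**Subroutine NODE$(\mu)$**

Step N1. Compute $G=G(\mu)$ and $J=J(\mu)$.

Step N2. If $G\notin\mathscr F$, store $G$ in $\mathscr F$ together with the list of all its faces, sorted by dimension, and mark its proper faces as nonmaximal.

Step N3. For each face $G'$ of $G$ with $\dim G'\ge|J|-2$, including $G$ itself, and each $J'\supset J$ with $|J'|\le\dim G'+2$, compute the lexicographically smallest and largest points of $S(G',J')$.

Step N4. For each point $\nu$ so obtained which is not in $\mathscr N$, add $\nu$ to $\mathscr N$ and call NODE$(\nu)$.

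At the end, we output the unmarked members of $\mathscr F$, each with its vertices and the directions of its unbounded edges. The value of $D$ need not be known.

**Theorem 3.1.** The algorithm finds all maximal efficient faces, all efficient vertices, and all efficient extreme rays. Its running time is bounded by each of the quantities

$$F\,(m+2k)^{D+2}L^{O(1)}\qquad\text{and}\qquad\gamma_D\,3^k\,F\,m^{\lfloor D/2\rfloor}L^{O(1)},$$

where $\gamma_D$ depends only on $D$.

**Proof.** Each cell considered in Step N3 contains $\mu$, and its lexicographic extreme points are nodes. Conversely, consider an edge of $\mathscr W$ incident to $\mu$. By Proposition 2.3(i), it equals $S(G',J')$ with $|J'|\le\dim G'+2$. Since it contains $\mu$, we have $G'\subset G$ and $J\subset J'$. Its other end is therefore found in Step N3.

By Proposition 2.3(ii) and (iii), all nodes are visited and all maximal efficient faces enter $\mathscr F$. Every member of $\mathscr F$ is efficient, and exactly the nonmaximal ones are marked. Every efficient vertex or unbounded edge is a face of a maximal efficient face. This proves correctness.

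All nodes have encoding length $L^{O(1)}$, since they are vertices of polytopes $S(G,J)$. The faces of $G$ can be listed in time $L^{O(1)}$ per face: in each face already found, make one more inequality tight in all possible ways, and identify the result by linear programming. Step N2 is carried out once for each $G$, so its cost is $L^{O(1)}$ per pair $G'\subset G$ of efficient faces. A node is determined by $(G,J)$, so the other steps cost $L^{O(1)}$ per quadruple $(G,G',J,J')$ occurring in Step N3.

Fix a maximal efficient face $G^*$, and count the pairs $G'\subset G\subset G^*$ with $\dim G'=j$. Such a pair belongs to a chain descending from $G^*$ to $G'$ one dimension at a time, and each step is specified by one inequality. There are thus at most $(D+1)m^{D-j}$ pairs. There are at most $(2k)^{j+2}$ choices of $J\subset J'$ with $1\le|J'|\le j+2$. The first bound follows from

$$\sum_{j=0}^Dm^{D-j}(2k)^{j+2}\le(m+2k)^{D+2}.$$

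For the second bound, there are at most $3^k$ choices of $J\subset J'$. It remains to show that $G^*$ has at most $\gamma_Dm^{\lfloor D/2\rfloor}$ nested pairs of faces. Truncating $G^*$ beyond its vertices, we may suppose that it is a polytope with at most $m+1$ facets. It is enough to bound the number of its complete flags, or equivalently those of its polar.

Triangulate the boundary of the polar by pulling its vertices. For a flag $E_0\subset E_1\subset\cdots$ of proper faces, choose successively vertices $v_0,v_1,\dots$ such that $v_0,\dots,v_i$ span an $i$-simplex of the triangulation of $E_i$. The resulting ordered simplex determines the flag. By the upper bound theorem (Ref. 23), the triangulation has $O(m^{\lfloor D/2\rfloor})$ maximal simplices for fixed $D$, and each has at most $D!$ orderings. □

For two objectives, the lists of Step N2 can be dispensed with. What results is the familiar parametric method (compare Ref. 10).

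**Proposition 3.1.** If $k=2$, the maximal efficient faces can be listed in time $FL^{O(1)}$.

**Proof.** The complex $\mathscr W$ is a point or a subdivided segment. Along an edge leaving a node $\mu$, the optimal face is the face of $G(\mu)$ on which the difference of the two rows of $C'$ is maximal, or the one on which it is minimal. Step N3 can be restricted to these two faces, when they exist, with $J'=\{1,2\}$.

Let $\mu>0$ be a node, and let $G(\nu)$ be a maximal efficient face containing $G(\mu)$. Then $\nu\in S(G(\mu),\{1,2\})=\{\mu\}$. Hence the positive nodes give distinct maximal efficient faces, and there are at most $F+2$ nodes. Only the faces obtained at the two ends of $\Delta$ have to be compared with the others. □

**Remark 3.1.** Suppose that $C$ is injective on every $k$-dimensional face of $P$, as is the case for almost all $C$. No nonzero weighting is then constant on such a face, so $D\le k-1$. For fixed $k$ and such objectives, Theorem 3.1 gives all the output sought in Ref. 1 in polynomial time per maximal face, however degenerate $P$ may be.

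## 4. Problems with Three Objectives

Let $\varphi$ be a formula in conjunctive normal form with $N\ge2$ variables $X_1,\dots,X_N$ and $M\ge1$ nonempty clauses, no variable being repeated within a clause. Set $B=2N+1$, and choose integers $q\ge2$ and $r\ge1$ such that

$$T=q^r\ge B2^N.$$

Let $Z=\{0,1,\dots,T\}$. By a half-integer we mean an element of $\mathbb Z+\frac12$. For a point $(t,s)$ of the plane and a real number $\theta$, put

$$\psi(\theta)=s-2\theta t+\theta^2.$$

This expression is affine in $(t,s)$ and equals $(t-\theta)^2$ when $s=t^2$.

We construct two polytopes $U$ and $R$, each with an affine map to the $(t,s)$-plane. The first has small dimension and an image with many edges. The image of the second crosses one of these edges for each satisfying assignment.

The polytope $U$ has variables $t_i,s_i$, $i=1,\dots,r$. Write $\psi_i(\theta)=s_i-2\theta t_i+\theta^2$ and $\rho_i(\theta)=\operatorname{dist}(\theta,2q^{i-1}\mathbb Z)$. The constraints are $0\le t_i\le q^i$, $0\le s_i\le T^2$, and

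$$\psi_1(j+\tfrac12)\ge\tfrac14,\qquad j=0,\dots,q-1,\tag{2}$$

$$\psi_i(jq^{i-1})\ge\psi_{i-1}\big(\rho_i(jq^{i-1})\big),\qquad j=0,\dots,q,\quad i=2,\dots,r.\tag{3}$$

Thus $U$ has dimension at most $2r$ and is defined by $O(rq)$ inequalities. On $U$, we set $(t,s)=(t_r,s_r)$.

**Proposition 4.1.** The image of $U$ is the polygon with vertices $(0,T^2)$ and $(j,j^2)$, $j\in Z$.

**Proof.** Given $t_r\in Z$, put $t_{i-1}=\rho_i(t_i)$ and $s_i=t_i^2$. Each $t_i$ is an integer of $[0,q^i]$, so (2) holds. The inequalities (3) hold because $\rho_i$ is 1-Lipschitz. Raising $s_r$ to $T^2$ preserves feasibility. Hence the image contains the polygon.

Conversely, take a point of $U$. Between consecutive multiples of $q^{i-1}$, the function $\rho_i$ is affine with slope $\pm1$, so $\psi_i(\theta)-\psi_{i-1}(\rho_i(\theta))$ is affine in $\theta$. By (3), this difference is nonnegative on $[0,q^i]$. Moreover, $\rho_i$ maps the half-integers of $(0,q^i)$ to those of $(0,q^{i-1})$.

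By induction from (2), we get $\psi_r(j+\frac12)\ge\frac14$ for $j=0,\dots,T-1$. These inequalities read $s\ge(2j+1)t-j(j+1)$. With the bounds on $t$ and $s$, they define the polygon. □

To define $R$, put $\tau_0=\frac12$ and consider the cube of Klee–Minty type

$$\tau_{i-1}\le\tau_i\le2^i-\tau_{i-1},\qquad i=1,\dots,N.\tag{4}$$

Attach the slack $\tau_i-\tau_{i-1}$ to the literal $X_i$, and the slack $2^i-\tau_{i-1}-\tau_i$ to its negation. By induction, $\frac12\le\tau_i\le2^i-\frac12$, so these two slacks have sum at least 1. The vertices of (4) therefore correspond to the assignments $\alpha$. At the vertex $\tau^\alpha$, false literals have slack 0 and true literals have slack at least 1.

As $\alpha$ varies, $\tau^\alpha_N$ runs once through the half-integers of $(0,2^N)$. At every vertex,

$$\tau_{i-1}=\min(\tau_i,\,2^i-\tau_i),\qquad \tau_i^2-\tau_{i-1}^2=2^i(\tau_i-\tau_{i-1}).\tag{5}$$

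By the first identity, the values of any slack at two vertices $\tau^\alpha,\tau^{\alpha'}$ differ by at most $2|\tau_N^\alpha-\tau_N^{\alpha'}|$.

The polytope $R$ consists of the points $(\tau,p)$ satisfying (4), $0\le p\le1$, and, for each clause,

$$p\ge1-(\text{sum of the slacks of its literals}).\tag{6}$$

It is nonempty, since $p=1$ is always feasible. On $R$, we set

$$t=B\tau_N,\qquad s=B^2\Big(\tfrac14+\sum_{i=1}^N2^i(\tau_i-\tau_{i-1})\Big)+p.$$

The numbers $t_\alpha=B\tau_N^\alpha$ are half-integers of $(0,T)$, spaced $B$ apart. Let $\Theta$ be the set of those for which $\alpha$ satisfies $\varphi$. For such an $\alpha$, the point $v_\alpha=(\tau^\alpha,0)$ belongs to $R$.

**Proposition 4.2.** At every point of $R$, we have $(t,s)\in[0,T]\times[0,T^2]$ and

$$\psi(\theta)\ge\operatorname{dist}(\theta,Z\cup\Theta)^2,\qquad\theta\in\mathbb R.\tag{7}$$

If $\alpha$ satisfies $\varphi$ and $|\theta-t_\alpha|<\frac12$, then $v_\alpha$ is the only minimizer of $\psi(\theta)$ on $R$.

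**Proof.** Write $\tau$ as a convex combination $\sum_\alpha\pi_\alpha\tau^\alpha$. By (5), $t=\sum_\alpha\pi_\alpha t_\alpha$ and $s=\sum_\alpha\pi_\alpha t_\alpha^2+p$. The bounds on $(t,s)$ follow, since $(T-\frac12)^2+1\le T^2$. We also obtain

$$\psi(\theta)=\sum_\alpha\pi_\alpha(t_\alpha-\theta)^2+p,\tag{8}$$

which proves the last assertion.

Let $\alpha^*$ minimize $|t_\alpha-\theta|$ over all assignments. If $\alpha^*$ satisfies $\varphi$, or if $|t_{\alpha^*}-\theta|\ge\frac12$, some point of $Z\cup\Theta$ is at least as close to $\theta$ as $t_{\alpha^*}$. Then (7) follows from (8).

In the remaining case, put $\delta_\alpha=|\tau_N^\alpha-\tau_N^{\alpha^*}|$ and $\delta=\sum_\alpha\pi_\alpha\delta_\alpha$. Applying (6) to a clause violated by $\alpha^*$ gives $p\ge1-2N\delta$. For $\alpha\ne\alpha^*$, we have $\delta_\alpha\ge1$ and

$$|t_\alpha-\theta|\ge B\delta_\alpha-\tfrac12\ge2N\delta_\alpha\ge1.$$

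The sum in (8) is therefore at least $2N\delta$. Hence $\psi(\theta)\ge1$, whereas $\operatorname{dist}(\theta,Z)\le\frac12$. □

We now define the constraint polytope

$$P=\{(u,v,z):\ 0\le z\le1,\ u\in(1-z)U,\ v\in zR\}.$$

Its inequalities are those of $U$ and $R$, with the constant terms multiplied by $1-z$ and $z$, respectively. We identify $U$ and $R$ with the faces $z=0$ and $z=1$, so that $P=\operatorname{conv}(U\cup R)$. The functions $t$ and $s$ extend to linear forms on $P$: add their expressions on $U$ and on $R$, multiplying the constants by $z$. The problem is

$$\max\ \big(-s,\ \ 2Tt-s,\ \ 2s-2Tt-z\big)\quad\text{over }P.\tag{9}$$

For a satisfying assignment $\alpha$, let $U_\alpha$ be the face of $U$ on which $\psi(t_\alpha)=\frac14$. It is the inverse image of the edge of the polygon whose ends have abscissas $t_\alpha\pm\frac12$.

**Theorem 4.1.** The maximal efficient faces of (9) are $U$ and the faces

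$$G_\alpha=\operatorname{conv}(U_\alpha\cup\{v_\alpha\}),$$

one for each assignment $\alpha$ satisfying $\varphi$. In particular, $F=1+|\Theta|$ and $D\le2r$.

**Proof.** Normalize a positive weight by $\lambda_3=1$. The weighted objective is

$$2T(\lambda_2-1)\,t-\beta s-z,\qquad\beta=\lambda_1+\lambda_2-2.$$

For $\lambda=(1,1,1)$, it equals $-z$, so $U$ is efficient.

Suppose that $\beta\le0$. The part involving $(t,s)$ attains its maximum over $[0,T]\times[0,T^2]$ at $(0,T^2)$ or at $(T,T^2)$. Both points lie in the image of $U$. Because of the term $-z$, the optimal face is contained in $U$.

Suppose now that $\beta>0$, and put $\theta=T(\lambda_2-1)/\beta$. We have to minimize $\beta\psi(\theta)+z$. By Proposition 4.1, the minimum on $U$ is $\beta\operatorname{dist}(\theta,Z)^2$. If the optimal face is not contained in $U$, it meets $R$, and (7) gives $\operatorname{dist}(\theta,\Theta)<\operatorname{dist}(\theta,Z)$.

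In that case, $|\theta-t_\alpha|<\frac14$ for some satisfying assignment $\alpha$. The minimizers on $U$ lie in $U_\alpha$, and the only minimizer on $R$ is $v_\alpha$. The optimal face is therefore contained in $G_\alpha$.

Finally, the positive weight $\lambda=(5-4t_\alpha/T,\ 1+4t_\alpha/T,\ 1)$ gives $\beta=4$ and $\theta=t_\alpha$. The minima on $U$ and on $R$ both equal 1, so the optimal face is exactly $G_\alpha$.

None of the listed faces contains another, because $G_\alpha\cap R=\{v_\alpha\}$ and $U_\alpha\ne U$. Also, $\dim G_\alpha=\dim U_\alpha+1\le\dim U\le2r$. □

**Corollary 4.1.** Assume SETH, and let $g$ be any function. No algorithm solving all problems with three objectives has either of the following running times:

(i) at most $g(F)L^a$ on the problems with $D\le2r$, for some integer $r\ge2$ and some $a<r$;

(ii) at most $g(F)V^{1-\varepsilon}L^a$, for some constants $a$ and $0<\varepsilon<1$, where $V$ is the number of efficient vertices.

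**Proof.** Fix $r$, and take $q=\lceil(B2^N)^{1/r}\rceil$. Problem (9) has $2r+N+2$ variables, $O(rq+N+M)$ inequalities, and coefficients of $O(N)$ bits. Its length and the time needed to construct it are at most $2^{N/r}\operatorname{poly}(N,M)$.

In case (i), run the algorithm for $g(1)L^a$ steps. By Theorem 4.1, $\varphi$ is unsatisfiable if and only if the algorithm stops and returns a single face. This decides satisfiability in time $2^{N\max(a,1)/r}\operatorname{poly}(N,M)$, contrary to SETH.

In case (ii), an unsatisfiable formula gives $P^*=U$. The upper bound theorem then yields $V=O(q^r)=O(N2^N)$. Choose $r\ge2$ with $a/r<\varepsilon/2$, and stop the algorithm at the time bound for this case. The same contradiction follows. □

With $q=2$ and $r=\lceil\log_2(B2^N)\rceil$, the construction takes polynomial time. Listing maximal efficient faces for three objectives is thus at least as hard as listing satisfying assignments.

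The next result shows that NP-hardness does not depend on degenerate vertices. Its proof writes a piecewise linear function as a sequence of absolute values, as in Ref. 24.

**Theorem 4.2.** For three objectives, it is NP-complete to decide whether $F\ge2$, even if $P$ is a combinatorial $n$-cube given by $2n$ inequalities. Unless P = NP, such problems cannot be solved in time polynomial in $L$ and $F$.

**Proof.** A certificate for $F\ge2$ consists of two faces whose systems (1) are solvable, but not with a common $\lambda$. It can be checked by linear programming.

For hardness, put $\xi=\lambda_1-\lambda_3$ and $\eta=\lambda_2-\lambda_3$, and define

$$f_1=\xi-\eta,\qquad f_{i+1}=|f_i|-2^{-i}\eta,\qquad i=1,\dots,N-1.$$

For $\eta=1$ and $0<\xi<2$, all $2^N$ strict sign patterns occur. Indeed, once the earlier signs are fixed, $f_i$ ranges over $(-2^{1-i},2^{1-i})$.

Give the literal $X_i$ the value $f_i$, and its negation the value $-f_i$. Let $\Phi(\xi,\eta)$ be the minimum, over the clauses, of the largest value of a literal in the clause. If $\varphi$ is unsatisfiable, then $\Phi\le0$ everywhere. Otherwise, $\Phi>0$ at some point with $\xi,\eta>0$.

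The maximum and minimum of $x,y$ are $(x+y\pm|x-y|)/2$. Introduce a new function $f_j=x-y$ for each such operation in $\Phi$, and end the sequence with $f_n=\Phi-\lambda_3$. We obtain in polynomial time a representation

$$f_j(\lambda)=a_j^T\lambda+\sum_{i<j}\kappa_{ij}|f_i(\lambda)|,\qquad j=1,\dots,n.$$

Replacing each $f_j$ by $\sigma^jf_j$, with $\sigma>0$, preserves all signs and multiplies $\kappa_{ij}$ by $\sigma^{j-i}$. Taking $\sigma$ small and of polynomial length, we may assume that $\sum_j|\kappa_{ij}|\le\frac14$ for every $i$.

Let $C$ have columns $a_1,\dots,a_n$, and let $P$ be defined by

$$-w_i(Y)\le Y_i\le w_i(Y),\qquad w_i(Y)=1+\sum_{j>i}\kappa_{ij}Y_j.$$

Downward induction gives $|Y_i|\le2$ and $w_i(Y)\ge\frac12$. We can therefore choose $Y_n,\dots,Y_1$ in turn, each at either end or in the interior of its interval. Thus $P$ is a combinatorial cube, with exactly $n$ tight inequalities at each vertex. Moreover,

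$$\lambda^TCY=\sum_i|f_i|-\sum_i\big(|f_i|\,w_i(Y)-f_iY_i\big).$$

The terms of the second sum are nonnegative on $P$ and can all vanish. Hence the optimal face is defined by $Y_i=\operatorname{sign}(f_i)\,w_i(Y)$, for all $i$ with $f_i(\lambda)\ne0$.

At $\lambda=(1,1,1)$, we have $f_j=0$ for $j<n$ and $f_n<0$, so the facet $Y_n=-1$ is efficient. It is maximal: $f_1=f_2=0$ forces $\xi=\eta=0$ and $f_n<0$, so no positive weight makes all of $P$ optimal.

If $\varphi$ is unsatisfiable, then $f_n<0$ for all $\lambda>0$, and $P^*$ is this facet. Otherwise, take $\xi,\eta>0$ with $\Phi(\xi,\eta)>0$, and $\lambda=(\xi+\zeta,\eta+\zeta,\zeta)$ with $\zeta>0$ small. Then $f_n>0$, so there is an efficient point with $Y_n=1$, and $F\ge2$.

The last assertion follows by stopping an algorithm at its time bound for $F=1$. □

## 5. Problems with Many Objectives

When $k$ is unrestricted, the problem remains costly even if the efficient set is a single simplex. Fix $d\ge1$, and put $h=d+1$. Divide the variables of $\varphi$ into $h$ groups of size at most $\lceil N/h\rceil$.

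Let $P$ be the set of $(x,y,z)\in\mathbb R^h\times\mathbb R^N\times\mathbb R$ such that

$$x\geqq0,\qquad \sum_{i=1}^hx_i+z=1,\qquad 0\le y_v\le z\quad(v=1,\dots,N),$$

and, for each clause $K$,

$$\sum_{X_v\in K}y_v+\sum_{\neg X_v\in K}(z-y_v)\ge z.\tag{10}$$

The face $U$ given by $z=0$ is a $d$-simplex. Let $R$ be the part of $P$ where $z=1$, which may be empty. Then $P=\operatorname{conv}(U\cup R)$.

For each group $i$ and each 0–1 assignment $a$ of its variables, we introduce the objective

$$c_{ia}=N\Big(hx_i-\sum_{l=1}^hx_l\Big)+\frac z{2h}-\sum_{v\in\text{group }i}|y_v-a_vz|.$$

This is linear on $P$, since $|y_v-a_vz|$ equals $y_v$ or $z-y_v$.

**Theorem 5.1.** The efficient set of this problem equals $U$ if and only if $\varphi$ is unsatisfiable.

**Proof.** For a positive weight $\lambda$, put $\nu_i=\sum_a\lambda_{ia}$. Normalize by $\max_i\nu_i=1$, and set $\eta=\sum_i(1-\nu_i)$. The maximum of the weighted objective on $U$ is $N\eta$. If $\eta=0$, this objective vanishes on all of $U$.

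Increase the weights, by a total amount $\eta$, to obtain $\lambda'$ with sum 1 in each group. Choose a random assignment $\alpha$ by drawing the groups independently according to $\lambda'$. On $R$, every objective is at least $-N$. Therefore,

$$\sum_{i,a}\lambda_{ia}c_{ia}\ \le\ N\eta+\sum_{i,a}\lambda'_{ia}c_{ia}\ =\ N\eta+\tfrac12-\mathbb E\,\|y-\alpha\|_1\qquad\text{on }R.$$

Suppose that $\varphi$ is unsatisfiable. Every $\alpha$ violates a clause, and (10) for that clause gives $\|y-\alpha\|_1\ge1$. The weighted objective is then at most $N\eta-\frac12$ on $R$. Every optimal face lies in $U$, and it equals $U$ when $\eta=0$. Hence $P^*=U$.

Suppose that $\alpha$ satisfies $\varphi$. Choose positive weights with sum 1 in each group, concentrated almost entirely on the restrictions of $\alpha$. The weighted objective vanishes on $U$ and is close to $\frac12$ at the feasible point $(0,\alpha,1)$. Its maximizers are efficient and lie outside $U$. □

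**Corollary 5.1.** Assume SETH, and let $d\ge1$ and $a<d+1$. No algorithm solving all problems LVMP takes $O(L^a)$ steps on those whose efficient set is a $d$-simplex.

**Proof.** The problem above has at most $h2^{\lceil N/h\rceil}$ objectives and can be constructed in time $2^{N/h}\operatorname{poly}(N,M)$. Stop the algorithm at its time bound, and check whether it has returned $U$ alone. By Theorem 5.1, this decides satisfiability in time $2^{N\max(a,1)/h}\operatorname{poly}(N,M)$, contrary to SETH. □

**Proof of Theorem 2.1.** Assertion (i) is Proposition 3.1. The upper bounds in (ii) and (iii) follow from Theorem 3.1, since $k,m\le L$. The lower bound in (ii) is Corollary 4.1(i) with $r=\lfloor d/2\rfloor$; for $k>3$, we repeat an objective. The lower bound in (iii) is Corollary 5.1. Both lower bounds use the assumed running time only when $F=1$, so the factor $F$ may be replaced by any function of $F$. □

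## 6. Conclusions

The dimension of the efficient set controls the cost of determining it. When this dimension is bounded, the maximal efficient faces, the efficient vertices, and the efficient rays can be obtained together in polynomial time per maximal face, under any degeneracy. Under SETH, the degree of this polynomial is optimal up to an additive constant. When the dimension is unbounded, the problem is NP-hard with three objectives and no degenerate vertex.

We have not tried to minimize the constant $c$, and the algorithm has not been tested numerically. It stores all the nodes that it visits, and we do not know whether the same time bounds can be attained with polynomial memory. The polytopes of Theorems 4.1 and 5.1 are allowed to be degenerate, so the optimal exponents for nondegenerate problems also remain to be found.
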